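# Learning Using Information Gain, Symmetry and Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An active learner saves labels only while it can find instances that divide its version space. The analysis of Query By Committee assumes that such instances exist, and this has to be verified from the geometry of each class. Fine, Gilad-Bachrach and Shamir showed that a transitive symmetry of the class removes the other assumption of that analysis, the Bayes assumption.

We show that symmetry also settles the information gain assumption. In a symmetric class of $N$ concepts, a version space that no instance divides lies mostly in one orbit of a subgroup, and no instance divides that orbit either. The subgroups therefore determine the label complexity of every such class up to a factor $N^{o(1)}$. For abelian groups the factor is $O(d\log N)$, where $d$ is the VC-dimension. The proofs use random walks on the class itself.

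One consequence is that the cyclic shift of any known binary string of prime length $p$, in which both symbols have constant frequency, can be found with $O(\log p\log\log p)$ queries. This solves the Shift Finding problem of Braverman, Krauthgamer, Krishnan and Sapir, for which only polynomial bounds were known. We also obtain superpolynomial label savings for arbitrary shapes, fractal ones included, that are moved by a compact Lie group.

## 1 Introduction

An active learner reads a stream of unlabeled instances and pays only for the labels it requests. *Query By Committee* (QBC) [SOS92] requests a label when two random hypotheses from the version space disagree. Freund et al. [FSST97] proved that $O(\log\frac1\epsilon)$ labels then suffice for error $\epsilon$, under two assumptions. The target must be drawn from a known prior, and the expected information gain of a query must stay bounded below. They verified the second assumption for linear separators by a geometric argument.

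Fine, Gilad-Bachrach and Shamir [FGS] made QBC efficient for linear separators. Two further ideas in their paper are our starting point. The first is that the prior is harmless when the class is *symmetric*, meaning that any concept can be carried to any other by a transformation of the instances. The second is the proposal to study *Information Gain Machines*, which compute the value of a label before asking for it. Their lower bound on the information gain still comes from geometry. We ask what symmetry alone says about it.

**Definition 1.** *For a distribution $\nu$ on concepts let $\nu[x]=\Pr_{h\sim\nu}[h(x)=1]$. The* split *of $\nu$ at $x$ is $s(\nu,x)=\min(\nu[x],1-\nu[x])$. A finite set $V$ of concepts is identified with its uniform distribution, and $s(V)=\max_x s(V,x)$.*

The expected information gain of $x$ is the binary entropy of its split. The smallest split governs exact learning:

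**Theorem 1 ([BCG+96, SG04, AS05]).** *For a class of $N$ concepts let $\gamma=\min_{|V|\ge2}s(V)$. Identifying the target takes $\Omega(1/\gamma+\log N)$ and $O(\gamma^{-1}\log N)$ membership queries. It takes $\Omega(\gamma^{-1/2})$ and $O(\gamma^{-1/2}\log N\log\log N)$ quantum queries.*

The difficulty is to bound $\gamma$, a minimum over about $2^N$ sets. The extended teaching dimension [Heg95] and the splitting index [Das05] pose the same difficulty. It arises already for the translates of one known function, which is the *hidden shift* problem. Childs et al. [CKOR13] asked for a characterization of the complexity of that problem. Braverman et al. [BKKS23] asked whether polylogarithmically many queries locate a string of length $3n$ that begins with $n$ zeros and ends with $n$ ones. They proved the bound $O(\sqrt n)$ and reported an improvement to $O(n^{1/3}\log n)$.

Symmetry does not always help. Take the cyclic string $0101\ldots01$ of length $N$ and flip one symbol. Its even shifts differ only in the position of the flaw, so $\Omega(N)$ queries are needed. The even shifts form a subgroup. Our main result is that subgroups are essentially the only obstacle.

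### 1.1 Summary of Results

Theorem 3 shows that nine tenths of any version space $V$ lie in a *block* $B$ with $s(B)\le\Lambda\, s(V)$. A block is an orbit of a subgroup, and in the abelian case it is a coset. For every finite symmetric class $\Lambda=N^{o(1)}$. For abelian groups $\Lambda=O(d)$, which is sharp.

It follows that the hardest block determines the label complexity up to a factor $O(\Lambda\log N)$ (Theorem 4). The upper bound is attained for every target by a simple Information Gain Machine, IGM′, which needs no knowledge of the group.

A second machine, IGM″, removes the dependence on $d$ when the group is abelian and no nontrivial block has small diameter (Theorem 5). It answers the question of [BKKS23] with $O(\log n\log\log n)$ queries, within a factor $\log\log n$ of the optimum. Section 5 treats infinite classes and streams of polynomial length.

The idea is as follows. If no instance divides $V$, then none divides a translate of $V$. We walk on the class, using these translates as steps, and let the endpoints vote. After enough steps the vote has almost forgotten the first step, while it is still nearly unanimous. Two nearly unanimous votes that are close have the same outcome. Thus an approximate symmetry becomes exact, and exact symmetries form a group.

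Several ingredients have earlier sources. Correction by a majority vote comes from [BLR93]. The use of entropy to show that a walk forgets its first step comes from [KV83, BDKY15]. The closest structural results we know concern stable sets and sets of bounded VC-dimension in groups [TW19, AFZ19, Sis21]. They produce a large subgroup or Bohr set of approximate periods, and [Sis21] uses uniform convergence to do so, as our Lemma 3 does. Here the subgroup must fit an arbitrary $V$, however small, with an error proportional to $s(V)$. Intermediate value arguments appear for $\mathbb Z_p$ in [GK09], and for active learning in [Now11] under a geometric hypothesis.

Bounds based on the disagreement coefficient [Han07] do not give our results. For the subset of $\mathbb Z_p$ made of $[0,p/2)$ and the multiples of $\lceil\sqrt p\rceil$ below $p$, that coefficient is $\Omega(\sqrt p)$.

### 1.2 Mathematical Notation

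Instances are drawn from a probability space $(X,\mu)$. Concepts are functions $X\to\{0,1\}$, with distance $\rho(h,h')=\mu\{x:h(x)\ne h'(x)\}$. The letter $C$ denotes absolute constants.

**Definition 2.** *A class $\mathcal H$ is* symmetric *if a compact metrizable group $G$ acts on $X$ preserving $\mu$, acts continuously and transitively on $\mathcal H$, and $(gh)(gx)=h(x)$. The prior $P$ is the invariant probability measure on $\mathcal H$.*

We make the usual measurability assumptions. A set $V$ with $P(V)>0$ is identified with $P$ conditioned on $V$.

The class is *finite* if $G$ and $X$ are finite, every instance has positive probability, and $\mathcal H$ consists of $N\ge2$ distinct functions. It is *abelian* if $G$ is. In that case we regard $\mathcal H$ as an additive group, each of whose translations is effected by an element of $G$.

**Definition 3.** *A* block *of a finite symmetric class is a nonempty set $B\subseteq\mathcal H$ such that each $gB$ either equals $B$ or is disjoint from it. We write $\beta(\epsilon)$ for the least value of $s(B)$ over blocks of diameter greater than $\epsilon$, and use it only when such blocks exist.*

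The following facts are standard. The stabilizer of a block $B$ acts transitively on $B$, so $B$ is itself a symmetric class. The blocks of that class are blocks of $\mathcal H$, and the proper ones have size at most $|B|/2$. The blocks of an abelian class are the cosets of its subgroups.

### 1.3 Preliminary Observations

Call $\nu$ *$(\eta,\tau)$-stalled* if $\mu\{x:s(\nu,x)>\eta\}\le\tau$. Since $s(g\nu,gx)=s(\nu,x)$, every translate of a stalled distribution is stalled. In a finite class $V$ is $(s(V),0)$-stalled.

A *kernel* assigns to each $h$ a distribution $Q_h$ on $\mathcal H$, with $Q_{gh}=gQ_h$. The *vote* of $h$ is the function $\hat h$ that equals $1$ where $Q_h[x]\ge\frac12$ and $0$ elsewhere. It satisfies $\widehat{gh}(gx)=\hat h(x)$. Hence in a finite class the fibres of the map $h\mapsto\hat h$ are blocks.

Two distributions are *close* if $|\nu[x]-\nu'[x]|\le\frac12$ for almost every $x$. If $Q_h$ and $Q_{h'}$ are close, then for almost every $x$
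$$s(Q_h,x)\le\tfrac15\ \text{ and }\ s(Q_{h'},x)\le\tfrac15\quad\Longrightarrow\quad\hat h(x)=\hat h'(x).\tag{1}$$

Finally, if $U,W$ are independent bits and $m$ is a most likely value of $U$, then
$$\Pr[U\ne m]\le\Pr[U\ne W],\qquad \Pr[W\ne m]\le2\Pr[U\ne W].\tag{2}$$

### 1.4 A Few Results about Entropy and VC-dimension

We write $\mathrm{Ent}$, $\mathrm{KL}$ and $I$ for entropy, divergence and mutual information, in nats. Pinsker's inequality bounds total variation by $\sqrt{\mathrm{KL}/2}$. The variational formula for the divergence gives, for any event $E$ and any $\lambda>0$,
$$\lambda\,\nu(E)\le \mathrm{KL}(\nu\|\nu')+e^\lambda\nu'(E).\tag{3}$$

**Theorem 2 ([BLM13, Thm. 13.7], [Hau95]).** *Consider a family of sets of VC-dimension at most $d$, where $d\ge1$. On $n$ independent samples, the expected supremum of the difference between frequency and probability is at most $C\sqrt{d/n}$. For $0<r\le1$ the family is covered by $(C/r)^d$ balls of radius $r$.*

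## 2 Two Information Gain Machines

The oracle *Sample* draws an instance, *Label* returns its label, and *Gibbs* draws a hypothesis from the version space. We assume that splits are computed exactly. For a finite class this takes time polynomial in $N$ and $|X|$.

### 2.1 Using a Fixed Threshold (IGM′)

The first machine is a stream version of the greedy rule [Das04].

**Algorithm IGM′:** Given $\eta>0$ and integers $k,w$, let $V=\mathcal H$.

1. Call *Sample* to obtain $x$.
2. **If** $s(V,x)>\eta$ **then** call *Label* and remove the inconsistent hypotheses from $V$.
3. **If** the last $w$ instances were all rejected, or $k$ labels have been used, **then** call *Gibbs* and output the result. **Else** go to step 1.

Each label multiplies $P(V)$ by less than $1-\eta$. If the target is drawn from $P$, then given the history, the target and the output are independent draws from the final $V$. The argument of [FGS] removes the prior:

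**Lemma 1.** *The probability that IGM′ outputs a hypothesis within $\epsilon$ of the target is the same for all targets.*

*Proof.* Applying $g$ to the target and to every instance applies $g$ to every version space. It preserves distances and the law of the stream. □

### 2.2 Using Random Translations (IGM″)

The second machine is for finite abelian classes. It chooses its instances, which can be done by waiting for them in the stream. For any known $y\in\mathcal H$, one label of the target $c$ reveals $(c+y)(x)$. So the machine can add noise to the target on purpose.

It keeps a posterior $\pi$ and a noise distribution $\sigma$ on $\mathcal H$, and it takes votes with the kernel $Q_h=h+\sigma$. Let $\hat s(\pi,x)$ be the probability of the rarer value of $\hat h(x)$ for $h\sim\pi$. For independent $c\sim\pi$ and $S\sim\sigma$, put
$$J=I(c;\,c+S)=\mathrm{Ent}(\pi*\sigma)-\mathrm{Ent}(\sigma).$$

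**Algorithm IGM″:** Given $0<\alpha\le\frac1{10}$ and $0<\delta\le\frac12$, let $L=\ln N$ and $k=\lceil\frac{8L}\alpha\ln\frac{16L}\delta\rceil$. Translate the target by a uniformly random element, and undo this translation at the end. Start with $\pi$ uniform and $\sigma$ concentrated at $0$.

1. **If** $J\le\delta/16$, or $k$ tests have been made, **then** output the fibre of $h\mapsto\hat h$ of largest $\pi$-mass.
2. **If** $\hat s(\pi,x)<\alpha J/L$ for all $x$ **then** replace $\sigma$ by $\sigma*\pi$ and go to step 1.
3. Choose $x$ with $\eta=\hat s(\pi,x)\ge\alpha J/L$ and *test* it, as follows. Start a counter at $0$. Repeatedly obtain $(c+S)(x)$ with a fresh $S\sim\sigma$. Add $1$ if the answer is the rarer vote, and subtract $1$ otherwise. Stop with outcome $Y=0$ at $-1$, or with outcome $Y=1$ at $r=\lceil\log_9(100/\eta)\rceil$.
4. Condition $\pi$ on $Y$ by Bayes' rule and go to step 1.

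## 3 Random Walks on a Symmetric Class

We construct kernels whose votes are nearly unanimous and hardly depend on which member of $V$ the walk starts from.

### 3.1 Abelian Groups

Let $\mathcal H$ be abelian and let $\pi$ be a distribution on it. Write $S_t$ for a sum of $t$ independent steps drawn from $\pi$, and $p_t$ for its law.

**Lemma 2.** *Let $\pi$ be $(\eta,\tau)$-stalled. Let $S'_T$ be an independent sum of $T$ steps from a distribution $\pi'\le2\pi$. For every $y\in\mathcal H$ there is a function $b\ge0$ with $\int b\,d\mu\le T\tau$ such that*
$$\Pr[(y+S_T)(x)\ne(y+S'_T)(x)]\le3T\eta+b(x).$$

*Proof.* Replace the steps of $S_T$ by those of $S'_T$ one at a time. By commutativity, the $i$-th replacement changes $z_i+v$ into $z_i+v'$, where $v\sim\pi$, $v'\sim\pi'$ and $z_i$ are independent. Suppose $s(z_i+\pi,x)\le\eta$. Then the two concepts differ at $x$ from the majority of $z_i+\pi$ with probabilities at most $\eta$ and $2\eta$. Take $b(x)=\sum_i\Pr[s(z_i+\pi,x)>\eta]$. Its integral is at most $T\tau$ because all translates of $\pi$ are stalled. □

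Call $v$ *typical* if $f_v(x)=(v+p_T)[x]-p_{T+1}[x]$ has absolute value at most $\frac14$ almost everywhere. If $v$ and $v'$ are typical, then $v+p_T$ and $v'+p_T$ are close.

**Lemma 3.** *The $\pi$-probability that $v$ is not typical is at most $C\sqrt{d/T}$. If $\pi$ is a set $V$ with $P(V)\ge e^{-L}$, it is also at most $8L/T$.*

*Proof.* Attach a witness $(x,\xi)$ to each $v\sim\pi$. If $v$ is not typical, draw $x$ from $\mu$ conditioned on $|f_v|>\frac14$, and let $\xi$ be the sign of $f_v(x)$. Otherwise draw $x$ from $\mu$ and let $\xi=0$.

Take independent triples $(v_i,x_i,\xi_i)$ for $i=0,\dots,T$, and one more independent triple $(v,x,\xi)$. Put $S=\sum_iv_i$. Given the $i$-th triple, $S$ has law $v_i+p_T$. Given the extra triple, it has law $p_{T+1}$. Therefore
$$\mathbb E[\xi_iS(x_i)]-\mathbb E[\xi S(x)]=\mathbb E[\xi f_v(x)]\ge\tfrac14\Pr[v\text{ is not typical}].$$
Average the left side over $i$. Since $S$ is a concept, the result is at most
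$$\mathbb E\sup_{h\in\mathcal H}\Big(\frac1{T+1}\sum_i\xi_ih(x_i)-\mathbb E[\xi h(x)]\Big).$$
For each sign, the sets $\{(x,\xi):h(x)=1,\ \xi=\pm1\}$ have VC-dimension at most $d$. Theorem 2 gives the first bound.

For the second bound, translation invariance of $P$ gives
$$\mathbb E_v\mathrm{KL}(v+p_t\|p_{t+1})=I(v;v+S_t)=\mathrm{KL}(p_t\|P)-\mathrm{KL}(p_{t+1}\|P).$$
These numbers do not increase with $t$, and their sum over $t\ge1$ is at most $L$. So the one at $t=T$ is at most $L/T$. By Pinsker's inequality, a step that is not typical has divergence at least $\frac18$. □

### 3.2 General Groups

Without commutativity we cannot resample an early step of the walk. Instead we show that changes of label cost entropy, and we look for a long period in which little entropy is spent. For $L\ge2$ and $0<\theta<1$ put
$$\Lambda(L,\theta)=\theta^{-1}\exp\big(C\sqrt{L\ln L}\big),$$
with $C$ large enough.

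**Lemma 4.** *Let $V$ be $(\eta,\tau)$-stalled, with $P(V)\ge e^{-L}$ and $\eta\le1/\Lambda(L,\theta)$. There are a number $T\le\Lambda(L,\theta)$ and a kernel $Q$ such that:*

*(a) for each $h$, we have $s(Q_h,x)\le\frac15$ outside a set of measure $20T\tau$;*

*(b) for independent $h,h'\sim V$, the distributions $Q_h$ and $Q_{h'}$ are close with probability at least $1-\theta$;*

*(c) for each $x$, $\Pr_{h\sim P}[h(x)\ne\hat h(x)]\le4T\,\mathbb E_g\,s(gV,x)$, where $g$ has the Haar distribution.*

*Proof.* Define a Markov chain $h_0,g_1,h_1,g_2,h_2,\dots$ as follows. Draw $h_0\sim P$. Draw $g_t$ from the Haar measure conditioned on $h_{t-1}\in g_tV$, and then draw $h_t\sim g_tV$. Both $(g_t,h_{t-1})$ and $(g_t,h_t)$ have density $\mathbf 1[h\in gV]/P(V)$ with respect to $\text{Haar}\times P$, so the chain is stationary. It commutes with the action of $G$. Hence information quantities conditioned on $h_0=h$ do not depend on $h$.

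*Choice of the period.* For $t\ge1$ let $D_t=I(h_0;h_t)$ and $\Delta_t=D_t-D_{t+1}$. We have $D_1\le I(g_1;h_1)\le L$. The Markov property gives $\Delta_t=I(h_0;h_t\mid h_{t+1})\ge0$. By data processing and stationarity,
$$\Delta_{t+1}=I(h_0;h_{t+1}\mid h_{t+2})\le I(h_1;h_{t+1}\mid h_{t+2})=\Delta_t .$$

Let $\lambda=\lceil\sqrt{L\ln L}\rceil+1$, and consider the times $\lceil1/\theta\rceil(\lambda+1)^j$ for $0\le j\le\lceil100L/\lambda\rceil$. Some two consecutive ones, $u$ and $T=(\lambda+1)u$, satisfy $D_u-D_T\le\lambda/100$. This difference is a sum of $\lambda u$ non-increasing terms. Therefore
$$D_u-D_T\le\frac\lambda{100},\qquad D_{T-u}-D_T\le\frac1{100},\qquad\Delta_T\le\frac\theta{100}.\tag{4}$$
Also $20Te^\lambda\le\Lambda(L,\theta)$ for large $C$. Let $Q_h$ be the law of $h_T$ given $h_0=h$.

*Proof of (a).* Fix $x$ and condition on $h_0=h$. Call $g$ *bad* if $s(gV,x)>\eta$. Let $b(x)$ be the expected number of bad elements among $g_1,\dots,g_T$. Then $\int b\,d\mu\le T\tau$, so $b(x)\le\frac1{20}$ outside a set of measure $20T\tau$. Take $x$ outside this set.

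For $u\le t<T$, compare $h_t(x)$ and $h_{t+1}(x)$ with the majority label of $g_{t+1}V$. The probability that $g_{t+1}$ is not bad and $h_{t+1}$ disagrees with this majority is at most $\eta$. Because of the conditioning on $h_0$, the law of $h_t$ given $g_{t+1}$ need not be $g_{t+1}V$. Its expected divergence from $g_{t+1}V$ is
$$I(h_0;h_t\mid g_{t+1})=D_t-I(h_0;g_{t+1})\le\Delta_t .$$
By (3), the probability that $g_{t+1}$ is not bad and $h_t$ disagrees with the majority is at most $(\Delta_t+e^\lambda\eta)/\lambda$. Summing over $t$,
$$\Pr[h_u(x)\ne h_T(x)]\le\frac{D_u-D_T}\lambda+Te^\lambda\eta+b(x)\le0.11 .$$

On the other hand, $I(h_u;h_T\mid h_0)=D_{T-u}-D_T\le\frac1{100}$. So the joint law of $h_u$ and $h_T$ is within total variation $0.08$ of the product of its marginals. Independent copies of the two labels then differ with probability at most $0.19$. By (2), $s(Q_h,x)\le0.19$.

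*Proof of (b).* Let $\bar Q$ be the average of $Q_h$ over $h\sim V$. Then
$$\mathbb E_{h\sim V}\mathrm{KL}(Q_h\|\bar Q)=I(h_1;h_{T+1}\mid g_1)=D_T-I(g_1;h_{T+1})\le\Delta_T .$$
So $Q_h$ is within total variation $\frac14$ of $\bar Q$, except with probability $8\Delta_T$. By (4), $16\Delta_T\le\theta$.

*Proof of (c).* Given $g_t$, the concepts $h_{t-1}$ and $h_t$ are independent draws from $g_tV$. Hence $\Pr[h_0(x)\ne h_T(x)]\le2T\,\mathbb E_g\,s(gV,x)$. Given $h_0$, the label $h_T(x)$ equals $\hat h_0(x)$ with probability at least $\frac12$. The claim follows. □

## 4 Deriving the Main Results

In this section the class is finite.

**Theorem 3.** *For every nonempty subset $V$ of a finite symmetric class there is a block $B$ with*
$$|V\cap B|\ge\tfrac9{10}|V|\qquad\text{and}\qquad s(B)\le\Lambda\,s(V).$$
*Here $\Lambda=\exp(O(\sqrt{\log N\log\log N}))$ for every group, and $\Lambda=O(d)$ for abelian groups.*

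*Proof.* Let $\pi$ be uniform on $V$.

*Abelian groups.* Put $\eta=s(V)$. By Lemma 3 there is $T=O(d)$ for which the set $U$ of typical steps has $\pi(U)\ge\frac9{10}$. If $3T\eta>\frac15$, take $B=\mathcal H$, whose split is at most $\frac12\le8T\eta$.

Otherwise use the kernel $Q_y=y+p_T$. By Lemma 2 with $\pi'=\pi$, and by (2), all its splits are at most $\frac15$. By (1), all members of $U$ have the same vote. Let $B$ be the fibre containing $U$. It is a coset of a subgroup $K$, and the vote is constant on every coset of $K$.

Now let $\pi'$ be $\pi$ conditioned on $U$, and fix $v\in U$. Draw $y$ uniformly from the coset $B-Tv$. Since $S'_T\in Tv+K$, the concept $y+S'_T$ is uniform on $B$. By Lemma 2 and (2), its label at $x$ differs from $\hat y(x)$ with probability at most $6T\eta$. But $\hat y(x)$ does not depend on $y$. Hence $s(B)\le6T\eta$.

*General groups.* Call a block $B$ *heavy* if
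$$\pi(B)\ge1-\frac{\log(N/|B|)}{10\log N}.$$
The whole class is heavy, and every heavy block has mass at least $\frac9{10}$. Let $B$ be a minimal heavy block. We may assume $|B|\ge2$. Put $V'=V\cap B$ and $\theta=1/(10\log_2N)$.

A block $B'\subsetneq B$ is not heavy and has size at most $|B|/2$. Hence $\pi(B')<\pi(B)-\theta$, so $B'$ contains less than a fraction $1-\theta$ of $V'$.

In the symmetric class $B$, the set $V'$ is $(\eta,0)$-stalled with $\eta=\frac{10}9s(V)$. Let $L=\max(2,\ln N)$. If $\eta>1/\Lambda(L,\theta)$, then $s(B)\le\Lambda(L,\theta)\eta$ trivially. Otherwise apply Lemma 4.

By (a), (b) and (1), two random members of $V'$ have the same vote with probability at least $1-\theta$. So some fibre contains at least a fraction $1-\theta$ of $V'$. This fibre is a block, and hence it is all of $B$. Thus $\hat h$ is the same function for all $h\in B$, and (c) gives $s(B)\le4T\eta$. In both cases $\Lambda=5\Lambda(L,\theta)$ suffices. □

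The abelian bound is sharp. Let $\mathcal H=\mathbb Z_2^n$, with instances $(i,a)$ and labels $h(i,a)=h_i+a$, so that $d=n$. The set of unit vectors has split $1/n$, while every coset with more than one element has split $\frac12$.

**Theorem 4.** *Let $\mathcal H$ be a finite symmetric class, let $\epsilon\ge0$, and let $\Lambda$ be as in Theorem 3. Consider learning every target to error at most $\epsilon$ with probability $\frac34$.*

- *IGM′ does so with $O(\Lambda\log N/\beta(\epsilon))$ labels.*
- *Every learner needs $1/(4\beta(2\epsilon))$ labels, even with membership queries.*
- *We have $\gamma\le\beta(0)\le\Lambda\gamma$. In particular, $O(\Lambda\log N/\beta(0))$ membership queries identify the target deterministically.*

*Proof.* Run IGM′ with
$$\eta=\frac{\beta(\epsilon)}{2\Lambda},\qquad k=\Big\lceil\frac{\ln N}\eta\Big\rceil,\qquad w=\Big\lceil\frac{\ln(20k)}{\min_x\mu(x)}\Big\rceil .$$
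The version space is never empty, so fewer than $k$ labels are used. A version space with $s(V)>\eta$ survives $w$ instances with probability at most $1/(20k)$. Hence the final one has $s(V)\le\eta$ with probability at least $0.95$.

In that case the block of Theorem 3 has $s(B)<\beta(\epsilon)$, so its diameter is at most $\epsilon$. For a random target, both the target and the output lie in $B$ with probability at least $0.81$. Since $0.95\cdot0.81>\frac34$, Lemma 1 gives the first claim.

For the second claim, take a block $B$ with $s(B)=\beta(2\epsilon)$ and members $h,h'$ with $\rho(h,h')>2\epsilon$. Let $g$ be uniform in the stabilizer of $B$. Both $gh$ and $gh'$ are uniform on $B$, and no function is within $\epsilon$ of both. So any function is within $\epsilon$ of at most half of $B$.

Draw the target uniformly from $B$, and fix the learner's coins and the stream. Answer its queries, at most $q$ in number, with the majority labels of $B$. This determines one output. The target contradicts one of these answers with probability at most $q\,s(B)$. The learner therefore succeeds with probability at most $\frac12+q\,s(B)$.

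For the third claim, note that when $|V|\ge2$ the block of Theorem 3 has at least two elements. Thus $\beta(0)\le\Lambda s(V)$. The inequality $\gamma\le\beta(0)$ is immediate. The query bound follows by always querying an instance of largest split. □

**Corollary 1.** *Let $f$ be any nonconstant Boolean function on a finite group, with $N$ distinct translates, and let $\beta=\beta(0)$. The deterministic and randomized query complexities of its hidden shift problem are within a factor $N^{o(1)}$ of $1/\beta$. The quantum complexity is within a factor $N^{o(1)}$ of $1/\sqrt\beta$. For abelian groups these factors are $O(\log^2N)$.*

*Proof.* Combine Theorems 1 and 4 with $d\le\log_2N$. □

For an aperiodic function on an abelian group, $\beta$ has a direct description. It is the least $b$ for which some nontrivial subgroup has $f$ constant on each of its cosets, up to a fraction $b$ of exceptions.

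The example after Theorem 3 shows that the best split of a single version space can be smaller than that of every nontrivial block by a factor of order $d$. The next theorem avoids paying this factor at every step.

**Theorem 5.** *On a finite abelian class, for every target, IGM″*

- *outputs a block of diameter at most $2\alpha$;*
- *has the target in this block with probability at least $1-\delta$;*
- *uses at most $4k=O\big(\alpha^{-1}\log N\,\log\frac{\log N}\delta\big)$ labels in expectation.*

*Proof.* We rely on three lemmas proved in App. A. The initial random translation lets us assume that the target is uniform, so $\pi$ is its law given the outcomes of the tests. Lemma 6 gives the bound on the diameter. It also shows that step 2 is executed finitely often and never increases $J$.

Let $J_j$ be the value of $J$ just after the $j$-th test, with $J_0=L$. Put $J_j=0$ if that test is never made. By Lemma 7 a test uses at most $4$ labels in expectation, and
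$$\mathbb EJ_{j+1}\le\Big(1-\frac\alpha{8L}\Big)\mathbb EJ_j .$$
Hence $\mathbb EJ_k\le\delta/16$. The final value of $J$ is at most $\delta/16+J_k$, so its expectation is at most $\delta/8$. By Lemma 8 the output misses the target with probability at most $\delta$. □

**Corollary 2.** *Let $p$ be prime and let $f:\mathbb Z_p\to\{0,1\}$ take its rarer value with frequency $a>0$. An unknown shift of $f$ can be found with probability $\frac9{10}$ by $O(a^{-1}\log p\log\log p)$ queries, and deterministically by $O(a^{-1}\log^2p)$ queries.*

*Proof.* The only blocks are the singletons and the whole class. The whole class has split $a$ and diameter at least $2a(1-a)\ge a$. Apply Theorem 5 with $\alpha=a/5$ and $\delta=\frac1{20}$, stopping after $80k$ queries. For the deterministic bound apply Theorem 4. □

**Corollary 3 (Shift Finding).** *Let $F:\mathbb Z\to\{0,1\}$ be known, with $F(y)=0$ for $y\le n$ and $F(y)=1$ for $y>2n$. An unknown $u\in\{0,\dots,n\}$ can be found with probability $\frac9{10}$ from $O(\log n\log\log n)$ values $F(x+u)$, and deterministically from $O(\log^2n)$ values.*

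*Proof.* Take a prime $7n\le p\le14n$, and define $f(y)=F(y)-F(y-3n)$ for $0\le y<p$. This function is Boolean and takes each value at least $2n$ times. For $0\le x<p$,
$$f\big((x+u)\bmod p\big)=F(x+u)-F(x+u-3n),$$
since both sides vanish when $x+u\ge p$. So two queries to $F$ simulate one query to $f$. Apply Corollary 2 with $a\ge\frac17$. □

In [BKKS23] the queries are restricted to $0\le x\le2n$. This makes no difference, since the other answers are known in advance.

## 5 The Finiteness Assumption - Revisited

When the class is infinite, an informative instance is useful only if it appears in a stream of reasonable length. We therefore replace the absence of small blocks by a quantitative condition.

**Definition 4.** *A symmetric class is* $(\epsilon,\kappa,\ell)$-chained *if the following holds whenever $\rho(h,h')>\epsilon$. There are concepts $z_0,\dots,z_j$ with $j\le\ell$ and $\rho(z_0,z_j)\ge\kappa$, such that each pair $(z_{i-1},z_i)$ has the form $(gh,gh')$.*

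Here $0<\kappa\le1$ and $\ell\ge1$. Let $\mathcal E(r)=-\ln P\{h:\rho(h,c)\le r\}$, which does not depend on $c$. In this section $\Lambda$ denotes $\Lambda(L,\frac1{10})$ for a general group, and $C\min(d,L)$ for an abelian group.

**Lemma 5.** *Let $V$ be $(\eta,\tau)$-stalled, with $P(V)\ge e^{-L}$ and $\eta\le1/\Lambda$. There is a kernel such that $\rho(h,\hat h)\le4\Lambda(\eta+\tau)$ for all $h$. Moreover, independent $h,h'\sim V$ satisfy $\rho(\hat h,\hat h')\le40\Lambda\tau$ with probability at least $\frac9{10}$.*

*Proof.* For a general group use Lemma 4. Integrating (c) gives the first claim, since $\rho(h,\hat h)$ does not depend on $h$. Parts (a) and (b), with (1), give the second.

For an abelian group, use Lemma 3 to choose $T\le\Lambda/30$ such that a step from $V$ is typical with probability at least $\frac{19}{20}$. Two random members of $V$ have expected distance at most $2(\eta+\tau)$. So some $v_0$ has $\mathbb E_v\,\rho(v,v_0)\le2(\eta+\tau)$. Put $Q_h=h-Tv_0+p_T$.

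By the triangle inequality, a draw from $Q_h$ has expected distance at most $2T(\eta+\tau)$ from $h$. The distance of the vote from $h$ is at most twice this. By Lemma 2 and (2), $s(Q_h,x)\le\frac15$ outside a set of measure $10T\tau$. Now apply (1) to pairs of typical steps. □

**Theorem 6.** *Let $\mathcal H$ be $(\epsilon,\kappa,\ell)$-chained. Put*
$$\eta=\frac\kappa{20\Lambda},\quad\tau=\frac\kappa{100\ell\Lambda},\quad k=\Big\lceil\frac L\eta\Big\rceil,\quad w=\Big\lceil\frac{\ln(100k)}\tau\Big\rceil,\quad m=kw,$$
*where $L$ satisfies $L\ge2+\mathcal E(\frac1{100m})$. For every target, IGM′ uses at most $k$ labels and $m$ instances, and reaches error at most $\epsilon$ with probability at least $\frac34$.*

*Proof.* The bounds on labels and instances hold by construction. By Lemma 1 we may draw the target from $P$.

Consider the ball of radius $1/(100m)$ about the target. Each of its members disagrees with the target on one of the first $m$ instances with probability at most $0.01$. So with probability at least $0.98$, half of the ball stays in every version space. Then $P(V)>e^{-L}$ throughout, and the limit of $k$ labels is not reached.

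A version space that is not $(\eta,\tau)$-stalled survives $w$ instances with probability at most $1/(100k)$. Thus with probability at least $0.97$, Lemma 5 applies to the final $V$.

Suppose that $\rho(\hat h,\hat h')\le40\Lambda\tau$ but $\rho(h,h')>\epsilon$. The votes of every pair $(gh,gh')$ are at the same distance as $\hat h$ and $\hat h'$. Following the chain of Definition 4,
$$\kappa\le\rho(z_0,\hat z_0)+\sum_i\rho(\hat z_{i-1},\hat z_i)+\rho(\hat z_j,z_j)\le8\Lambda(\eta+\tau)+40\ell\Lambda\tau\le0.88\kappa,$$
a contradiction. So the target and the output are within $\epsilon$ with probability at least $0.97\cdot0.9>\frac34$. □

All balls of one radius have the same measure, so Theorem 2 gives $\mathcal E(r)\le d\ln(C/r)$. For an abelian class we may therefore take $L=O(d\log\frac{2d\ell}\kappa)$, and the number of labels is $O(\frac{d^2}\kappa\log\frac{2d\ell}\kappa)$.

For Lie groups the chain condition is automatic. Write $|g|$ for the distance of $g$ from the identity in a bi-invariant Riemannian metric.

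**Corollary 4.** *Let $G$ be a compact Lie group. Suppose that distinct concepts are at positive distance, and that $\rho(h,gh)\le A|g|^a$ for some $A,a>0$. As $\epsilon\to0$, IGM′ learns every target to error $\epsilon$, with probability $\frac34$, from $\epsilon^{-1/a-o(1)}$ instances and $\epsilon^{-o(1)}$ labels. If $G$ is abelian, $O(\log^2\frac1\epsilon)$ labels suffice. If in addition $d<\infty$, then $O(\log\frac1\epsilon)$ labels suffice. The constants depend on the class.*

The proof is in App. B. The continuity hypothesis holds for the rotations of any subset of a sphere, and the translates of any subset of a torus, whose boundary has less than full upper box dimension. The set need not be smooth or convex, and the first two bounds allow infinite VC-dimension.

## 6 Conclusions and Further Research

For symmetric classes, both assumptions behind the analysis of QBC reduce to questions about the group. The prior can be dropped, as [FGS] showed, and the best available information gain is controlled by the blocks.

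Our bounds fall short in three places.

- For non-abelian groups the factor in Theorem 3 is $N^{o(1)}$. We do not know whether a power of $\log N$, or a function of $d$ alone, suffices. For this reason Corollary 4 is weaker on linear separators than the geometric analysis of [FSST97].
- We do not know whether the factor $\log\log p$ in Corollary 2 is necessary.
- Our machines are efficient only when the class is listed explicitly or its splits can be computed. Finding further symmetric classes for which random walks perform this computation, as they do for linear separators, remains open.

## A Lemmas for IGM″

**Lemma 6.** *Throughout the run, $s(h+\sigma,x)\le\alpha$ for all $h$ and $x$, and every fibre has diameter at most $2\alpha$. Step 2 is executed at most $16L/\delta$ times and never increases $J$.*

*Proof.* Let $e(\sigma)=\max_{h,x}s(h+\sigma,x)$. We claim that $e(\sigma)\le\alpha\,\mathrm{Ent}(\sigma)/L$. Both sides are $0$ at the start.

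Suppose step 2 is executed, and draw $v\sim\pi$ and $S\sim\sigma$. The label $(h+v+S)(x)$ differs from the vote of $h+v$ at $x$ with probability at most $e(\sigma)$. Votes commute with translations, so by the condition of step 2 this vote takes one fixed value, except with probability $\alpha J/L$. Thus
$$e(\sigma*\pi)\le e(\sigma)+\alpha J/L,\qquad \mathrm{Ent}(\sigma*\pi)=\mathrm{Ent}(\sigma)+J.$$
This proves the claim, and $\mathrm{Ent}(\sigma)\le L$ gives $e(\sigma)\le\alpha$. Each execution adds more than $\delta/16$ to the entropy, which bounds the number of executions. Adding independent noise cannot increase $I(c;c+S)$.

Now let $h+K$ be a fibre. Since $\mathbb E_S\,\rho(\hat h,h+S)\le\alpha$, some concept $y$ is within $\alpha$ of $\hat h$. Translations by $K$ fix $\hat h$, so all of $y+K$ is within $\alpha$ of $\hat h$. Hence $y+K$ has diameter at most $2\alpha$, and so does its translate $h+K$. □

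**Lemma 7.** *A test at an instance with $\hat s(\pi,x)=\eta$ uses at most $4$ labels in expectation, and lowers $J$ by at least $\eta/8$ in expectation.*

*Proof.* Let $W$ be the set of concepts that have the rarer vote at $x$, so $\pi(W)=\eta\le\frac12$. Given $c$, the answers are independent, and by Lemma 6 each equals $\hat c(x)$ with probability at least $0.9$. The gambler's ruin formula and Wald's identity give the following.

- If $c\in W$, then $\Pr[Y=1]\ge\frac89$, and the expected length of the test is at most $\frac54r$.
- If $c\notin W$, then $\Pr[Y=1]\le9^{-r}\le\eta/100$, and the expected length is at most $\frac54$.

The expected cost is therefore at most $\frac54(1+\eta r)\le4$. Also $\Pr[Y=1]\ge8\eta/9$ and $\Pr[c\in W\mid Y=1]\ge0.98$.

Let $Z=c+S$ with a fresh $S\sim\sigma$. Given $c$, the variables $Y$ and $Z$ are independent. So the expected decrease of $J$ is
$$I(c;Z)-I(c;Z\mid Y)=I(Y;Z).$$
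The label $Z(x)$ equals the rarer vote with probability at most $\eta+0.1\le0.6$. Given $Y=1$, it does so with probability at least $0.98\cdot0.9>0.88$. By Pinsker's inequality,
$$I(Y;Z)\ge\Pr[Y=1]\cdot2\,(0.28)^2\ge\eta/8 .\qquad\square$$

**Lemma 8.** *Throughout the run, some fibre has $\pi$-mass at least $1-8J$.*

*Proof.* We have $J=\mathbb E_{h\sim\pi}\mathrm{KL}(h+\sigma\,\|\,\pi*\sigma)$. By the inequalities of Pinsker and Markov, $h+\sigma$ is within total variation $\frac14$ of $\pi*\sigma$ for a set of $h$ of mass at least $1-8J$. Any two of these distributions are close. By Lemma 6 and (1) they have the same vote. □

## B Complementary Results on Lie Groups

*Proof of Corollary 4.* We may assume that the class has more than one concept. It is a compact homogeneous space of $G$. Give it the quotient Riemannian metric, $\mathrm{dist}(h,h')=\min\{|g|:gh=h'\}$, which is infinite between different components. Its geodesics are orbits of one-parameter subgroups [CE75, Ch. 3], and $\rho\le A\,\mathrm{dist}^a$.

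Fix $r_0>0$ below the injectivity radius. The function $\rho$ is continuous and is positive on distinct concepts. By compactness,
$$\kappa=\min\{\rho(h,h'):\mathrm{dist}(h,h')\ge r_0/2\}>0 .$$

Suppose $\rho(h,h')>\epsilon$. Then $u=\mathrm{dist}(h,h')\ge(\epsilon/A)^{1/a}$. If $u\ge r_0/2$, the pair is already a chain. Otherwise write the shortest geodesic from $h$ to $h'$ as $\exp(tY)h$ for $0\le t\le1$, and put $z_i=\exp(iY)h$. Each pair $(z_{i-1},z_i)$ is a translate of $(h,h')$. For $j=\lceil r_0/(2u)\rceil$ we have $r_0/2\le ju\le r_0$. Hence $\mathrm{dist}(z_0,z_j)=ju$ and $\rho(z_0,z_j)\ge\kappa$. So the class is $(\epsilon,\kappa,\ell)$-chained with $\ell=O(\epsilon^{-1/a})$.

A $\rho$-ball of radius $r$ contains a Riemannian ball of radius $(r/A)^{1/a}$, so $\mathcal E(r)=O(\log\frac2r)$. Take $L=C'\log\frac1\epsilon$. For any fixed $C'$, the parameters of Theorem 6 satisfy $\Lambda=\epsilon^{-o(1)}$ and $m=\epsilon^{-1/a-o(1)}$. The condition on $L$ therefore holds when $C'$ is large and $\epsilon$ is small.

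The number of labels is $O(L\Lambda)$. This is $\epsilon^{-o(1)}$ in general, and $O(L\min(d,L))$ for abelian groups. □
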